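\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[left=1.1in, right=0.8in, top=1.0in, bottom=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\CAT}{CAT}
\DeclareMathOperator{\re}{Re}
\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the two notions of averaged operator in $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An averaged operator on a $\CAT(0)$ space can be defined as a geodesic average $(1-\lambda)\Id\oplus\lambda A$ of the identity and a nonexpansive operator, or through B\"erd\"ellima's inequality of $\alpha$-firm nonexpansiveness. We determine how the two notions are related. Every geodesic average is $\frac{1}{2-\lambda}$-firmly nonexpansive. In a complete space with extendable geodesics this constant is optimal for every $\lambda$, unless the space is a Hilbert space. In fact the scaled relative graphs, which lie in a disc in the Hilbert case, fill one and the same lima\c con in all other cases. Conversely, for $\alpha>1/2$ all $\alpha$-firmly nonexpansive operators on a complete $\CAT(0)$ space are geodesic averages if and only if it is a Hilbert space. For $\alpha=1/2$ one more class of spaces appears: all firmly nonexpansive operators, or equivalently all proximal operators, have nonexpansive reflections if and only if the space is a Hilbert space or an $\R$-tree with extendable geodesics. No smoothness or local compactness is assumed.
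\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
Let $\mathcal H$ be a real Hilbert space and $\alpha\in(0,1)$. An operator $T:\mathcal H\to\mathcal H$ has the form
\begin{equation}\label{eq:formula}
 T=(1-\alpha)\Id+\alpha A,\qquad A\text{ nonexpansive},
\end{equation}
exactly when
\begin{equation}\label{eq:inequality}
 \|Tx-Ty\|^2+(1-2\alpha)\|x-y\|^2\leqslant 2(1-\alpha)\langle x-y,Tx-Ty\rangle,\qquad\forall x,y\in\mathcal H.
\end{equation}
Much of the theory of splitting methods rests on passing from one description to the other (see Bauschke and Combettes \cite{BC}). Both have a meaning in a $\CAT(0)$ space. Formula \eqref{eq:formula} can be read along geodesics, as was done by Reich \cite{Reich} in the Hilbert ball and by Nicolae \cite{Nicolae} in more general geodesic spaces. We call the resulting operators {\em geodesically averaged}. B\"erd\"ellima \cite{Ber} observed that recovering $A$ from $T$ requires prolonging geodesics, which may be impossible or ambiguous. He therefore started from \eqref{eq:inequality} and replaced the inner product by the {\em discrepancy} of $T$. This gives the {\em $\alpha$-firmly nonexpansive} operators, studied further by B\"erd\"ellima, Lauster and Luke \cite{BLL}. The case $\alpha=1/2$ is property $(P_2)$ of Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN}.

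In this note we ask whether either notion implies the other, with which constants, and in which spaces. As far as we know the question has not been considered. The closest results concern reflections of particular operators. Fern\'andez-Le\'on and Nicolae \cite{FN} proved that metric projections are geodesically $\frac12$-averaged in spaces of constant curvature and noted that this fails in general. Bergmann, Persch and Steidl \cite{BPS} treated the proximal operators of some distance-like functions on symmetric Hadamard manifolds.

One implication holds everywhere, though not with the expected constant. A geodesically $\lambda$-averaged operator is $\frac1{2-\lambda}$-firmly nonexpansive (Theorem \ref{th:constant}). Among complete spaces with the geodesic extension property nothing lies between this constant and the Hilbert constant $\lambda$. If the space is not a Hilbert space, however mild its curvature, then $\frac1{2-\lambda}$ is best possible (Theorem \ref{th:limacon} and Corollary \ref{c:optimal}). The other implication is rigid. For $\alpha>1/2$ it characterizes Hilbert spaces (Theorem \ref{th:above}). For $\alpha=1/2$, with an averaging constant independent of the operator, it characterizes Hilbert spaces together with $\R$-trees having the geodesic extension property (Theorem \ref{th:half}). Thus at $\alpha=1/2$ the bifurcation of geodesics is not what separates the two notions. The implication holds in trees, where geodesics may bifurcate at every point, and fails in hyperbolic space, where they never do.

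Section \ref{s:prelim} fixes the notation and lists the facts that we quote. Section \ref{s:forward} passes from geodesic averages to $\alpha$-firmly nonexpansive operators. Section \ref{s:converse} treats the converse, separately for $\alpha>1/2$, $\alpha=1/2$ and $\alpha<1/2$.

\section{Preliminary definitions and notations}\label{s:prelim}
\subsection{$\CAT(0)$ spaces}
Throughout, $(X,d)$ is a $\CAT(0)$ space. We write $[x,y]$ for the geodesic segment from $x$ to $y$, and $x_t=(1-t)x\oplus ty$ for its point at distance $td(x,y)$ from $x$. The metric is jointly convex and
\begin{equation}\label{eq:quadratic}
 d(x_t,z)^2\leqslant(1-t)d(x,z)^2+td(y,z)^2-t(1-t)d(x,y)^2,\qquad\forall z\in X.
\end{equation}
{\em Rays} and {\em lines} are isometric embeddings of $[0,\infty)$ and of $\R$. The space has the {\em geodesic extension property} if every nondegenerate segment lies on a line. For complete $X$ it suffices that every such segment can be prolonged beyond its endpoints \cite[II.5.8]{BH}. We say that $X$ is a Hilbert space if it is isometric to a real Hilbert space, of any dimension.

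The space $X$ is an {\em $\R$-tree} if every path from $x$ to $y$ contains $[x,y]$, for all $x,y\in X$. In an $\R$-tree the three sides of any triangle have a common point, the {\em median} of the vertices. In a complete $\R$-tree the metric projection $P_C$ onto a closed convex set $C$ satisfies $P_Cz\in[x,z]$ for all $x\in C$.

\subsection{Angles and the boundary at infinity}
Let $X$ be complete. We denote by $\angle_p(x,y)$ the Alexandrov angle between $[p,x]$ and $[p,y]$, and by $\partial X$ the set of classes of rays at bounded distance from each other. A line $c$ has two {\em ends} $c(\pm\infty)\in\partial X$. We use the following facts from Bridson and Haefliger \cite{BH}.
\begin{enumerate}
\item[(F1)] Angles at $p$ satisfy the triangle inequality and depend continuously on $x,y\neq p$. The angles of a triangle add up to at most $\pi$, and
$$d(x,y)^2\geqslant d(p,x)^2+d(p,y)^2-2d(p,x)d(p,y)\cos\angle_p(x,y).$$
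The derivative of $d(x,\cdot)$ at $p$ along $[p,y]$, traversed with unit speed, is $-\cos\angle_p(x,y)$ \cite[I.1.14, II.1.7, II.3.3, II.3.6]{BH}.
\item[(F2)] For $p\in X$ and $\xi\in\partial X$ there is a unique ray $c_{p,\xi}$ from $p$ in the class $\xi$, and $d(c_{p,\xi}(t),c_{q,\xi}(t))\leqslant d(p,q)$ for all $t\geqslant0$ \cite[II.2.2, II.8.2]{BH}. Angles such as $\angle_p(q,\xi)$ are measured along this ray.
\item[(F3)] For $p\neq q$ the {\em defect}
$$\kappa(p,q,\xi):=\pi-\angle_p(q,\xi)-\angle_q(p,\xi)$$
is nonnegative. If it vanishes and both angles are positive, then $[p,q]$, $c_{p,\xi}$ and $c_{q,\xi}$ bound an isometric copy of a Euclidean half-strip with these angles \cite[II.9.3]{BH}.
\item[(F4)] The function $\angle(\xi,\eta):=\sup_p\angle_p(\xi,\eta)$ is a metric on $\partial X$. For every $p$, the comparison angle at $p$ between $c_{p,\xi}(s)$ and $c_{p,\eta}(t)$ tends to $\angle(\xi,\eta)$ as $s,t\to\infty$. So does $\angle_{c_{p,\xi}(t)}(\xi,\eta)$ as $t\to\infty$ \cite[II.9.5, II.9.8]{BH}.
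\item[(F5)] Two points of $(\partial X,\angle)$ at distance less than $\pi$ are joined by a unique geodesic \cite[II.9.13]{BH}.
\item[(F6)] If every point of $X$ lies on a line with ends $\xi,\xi'$, then $X=\R\times Y$ and these lines are the sets $\R\times\{y\}$. In this case $\angle(\xi,\zeta)+\angle(\zeta,\xi')=\pi$ for all $\zeta\in\partial X$ \cite[II.2.14, II.9.11]{BH}.
\end{enumerate}
Local geodesics in $X$ are geodesics. Hence, under the geodesic extension property, every ray $c_{p,\xi}$ is part of a line.

\subsection{The two classes of operators}
The quasilinearization of Berg and Nikolaev \cite{BN} is
$$\ql{xy}{uv}:=\tfrac12\big(d(x,v)^2+d(y,u)^2-d(x,u)^2-d(y,v)^2\big).$$
It obeys the Cauchy--Schwarz inequality $|\ql{xy}{uv}|\leqslant d(x,y)d(u,v)$. The discrepancy of $T:X\to X$ is $\Delta_T(x,y):=\ql{xy}{TxTy}$.

\begin{mydef}[B\"erd\"ellima \cite{Ber}]
Let $\alpha\in(0,1)$. We call $T:X\to X$ $\alpha$-firmly nonexpansive if
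\begin{equation}\label{eq:afne}
 d(Tx,Ty)^2+(1-2\alpha)d(x,y)^2\leqslant2(1-\alpha)\Delta_T(x,y),\qquad\forall x,y\in X.
\end{equation}
For $\alpha=1/2$ we call $T$ firmly nonexpansive.
\end{mydef}

Such operators are nonexpansive \cite[Lemma 1]{Ber}. If $X$ is complete and $f:X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, then the {\em proximal operator}
$$J_fx:=\arg\min_{z\in X}\big(f(z)+\tfrac12d(x,z)^2\big)$$
is well defined and firmly nonexpansive (see \cite{Bacak,ALN}). Metric projections and constant operators are special cases.

\begin{mydef}
For $A:X\to X$ and $\lambda\in(0,1)$ let $(1-\lambda)\Id\oplus\lambda A$ be the operator $x\mapsto(1-\lambda)x\oplus\lambda Ax$. An operator is geodesically $\lambda$-averaged if it has this form with $A$ nonexpansive.
\end{mydef}

If $T=\frac12\Id\oplus\frac12A$, then $A$ is called a {\em reflection} of $T$. We do not ask that $A$ be unique.

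\subsection{Scaled relative graphs}
Ryu, Hannah and Yin \cite{RHY} represent an operator on a Hilbert space by a subset of the complex plane, its {\em scaled relative graph}. The discrepancy lets us do the same in $X$. For $x\neq y$ there is, by the Cauchy--Schwarz inequality, a number $z\in\mathbb C$, unique up to conjugation, with
\begin{equation}\label{eq:srg}
 |z|=\frac{d(Tx,Ty)}{d(x,y)},\qquad\re z=\frac{\Delta_T(x,y)}{d(x,y)^2}.
\end{equation}
Let $\mathcal G(T)$ be the set of all these numbers. Inequality \eqref{eq:afne} says that $\mathcal G(T)$ lies in the disc
$$D_\alpha:=\{z:|z-(1-\alpha)|\leqslant\alpha\}=\{z:2(1-\alpha)(1-\re z)\leqslant1-|z|^2\}.$$
We write $\mathcal G_\lambda(X)$ for the closure of the union of the sets $\mathcal G(T)$ over all geodesically $\lambda$-averaged $T$. In a Hilbert space of dimension at least two $\mathcal G_\lambda(X)=D_\lambda$ \cite{RHY}. We shall also need
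$$L_\lambda:=\{z:|z|^2\leqslant(1-\lambda)\re z+\lambda|z|\}=\{re^{i\theta}:0\leqslant r\leqslant(1-\lambda)\cos\theta+\lambda\}.$$
This is the region enclosed by a lima\c con of Pascal, which for $\lambda=1/2$ is a cardioid.

\section{Firm nonexpansiveness of geodesically averaged operators}\label{s:forward}
\subsection{Some preliminary results}
The first lemma isolates a step in the usual proof that barycenters are contractive (see Sturm \cite{Sturm}).

\begin{lemma}\label{l:variance}
Let $x_\lambda=(1-\lambda)x_0\oplus\lambda x_1$ and $y_\lambda=(1-\lambda)y_0\oplus\lambda y_1$. Then
$$d(x_\lambda,y_\lambda)^2\leqslant(1-\lambda)\ql{x_0y_0}{x_\lambda y_\lambda}+\lambda\ql{x_1y_1}{x_\lambda y_\lambda}.$$
\end{lemma}
\begin{proof}
Since $\lambda(1-\lambda)d(x_0,x_1)^2=(1-\lambda)d(x_0,x_\lambda)^2+\lambda d(x_1,x_\lambda)^2$, inequality \eqref{eq:quadratic} with $z=y_\lambda$ reads
$$d(x_\lambda,y_\lambda)^2\leqslant(1-\lambda)\big(d(x_0,y_\lambda)^2-d(x_0,x_\lambda)^2\big)+\lambda\big(d(x_1,y_\lambda)^2-d(x_1,x_\lambda)^2\big).$$
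Exchange the letters $x$ and $y$ and add the two inequalities.
\end{proof}

Let $X$ be complete with the geodesic extension property. We call $\xi\in\partial X$ a {\em pole} if all lines having $\xi$ as an end also share their other end. The next lemma is a form of the classical principle that the parallel postulate forces flatness.

\begin{lemma}\label{l:poles}
Let $X$ be complete with the geodesic extension property. If every $\xi\in\partial X$ is a pole, then $X$ is a Hilbert space.
\end{lemma}
\begin{proof}
By (F6) every line $c$ is of the form $\R\times\{y\}$ in some splitting $X=\R\times Y$. Hence $t\mapsto d(z,c(t))^2-t^2$ is affine for all $z\in X$. Fix $o\in X$ and put $h_x(z):=\ql{ox}{oz}$. Then $t\mapsto h_{c(t)}$ is an affine map into $\R^X$ for every line $c$. So $H:=\{h_x:x\in X\}$ contains $h_o=0$ and the affine line through any two of its points, that is, $H$ is a linear subspace. The formula $B(h_x,h_y):=h_x(y)=h_y(x)$ defines a symmetric bilinear form on $H$ with $B(h_x-h_y,h_x-h_y)=d(x,y)^2$. Therefore $B$ is an inner product and $x\mapsto h_x$ is an isometry onto $H$.
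\end{proof}

We write $s_+:=\max\{s,0\}$.

\begin{lemma}\label{l:blowdown}
Let $X$ be complete with the geodesic extension property, and not a Hilbert space. Then there are lines $c_1,c_2$ with $c_1(-\infty)=c_2(-\infty)$ and a number $\mu\in(0,2]$ such that
\begin{equation}\label{eq:blowdown}
 \lim_{R\to\infty}R^{-2}d(c_1(Rs),c_2(Rt))^2=(s-t)^2+2\mu s_+t_+,\qquad\forall s,t\in\R.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{l:poles} there are lines with $c_1(-\infty)=c_2(-\infty)$ and $\varphi:=\angle(c_1(+\infty),c_2(+\infty))>0$. Put $\mu:=1-\cos\varphi$. The distance $d(c_1(t),c_2(t))$ is bounded for $t\leqslant0$, which gives \eqref{eq:blowdown} when $s\leqslant0$ or $t\leqslant0$. For $s,t>0$ replace $c_2|_{[0,\infty)}$ by the ray from $c_1(0)$ to $c_2(+\infty)$. This changes distances by a bounded amount, and (F4) gives the limit $s^2+t^2-2st\cos\varphi$.
\end{proof}

\subsection{A general theorem}
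\begin{thm}\label{th:constant}
Let $(X,d)$ be a $\CAT(0)$ space and $T:X\to X$ geodesically $\lambda$-averaged. Then $\mathcal G(T)\subseteq L_\lambda$, and $T$ is $\alpha$-firmly nonexpansive with $\alpha=\frac1{2-\lambda}$.
\end{thm}
\begin{proof}
Write $T=(1-\lambda)\Id\oplus\lambda A$. Lemma \ref{l:variance}, the Cauchy--Schwarz inequality and nonexpansiveness of $A$ give
$$d(Tx,Ty)^2\leqslant(1-\lambda)\Delta_T(x,y)+\lambda d(x,y)d(Tx,Ty),$$
which is the first claim. For $z\in L_\lambda$ the estimate $2|z|\leqslant1+|z|^2$ yields $(2-\lambda)|z|^2\leqslant2(1-\lambda)\re z+\lambda$, or equivalently
$$2(1-\lambda)(1-\re z)\leqslant(2-\lambda)(1-|z|^2).$$
As $1-\alpha=\frac{1-\lambda}{2-\lambda}$, this means $z\in D_\alpha$.
\end{proof}

\subsection{Optimality}
\begin{thm}[Disc or lima\c con]\label{th:limacon}
Let $(X,d)$ be a complete $\CAT(0)$ space with the geodesic extension property. Then either $X$ is a Hilbert space, or $\mathcal G_\lambda(X)=L_\lambda$ for every $\lambda\in(0,1)$.
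\end{thm}
\begin{proof}
Suppose $X$ is not a Hilbert space and take $c_1,c_2,\mu$ from Lemma \ref{l:blowdown}. Let $a,b,s,t\geqslant0$ satisfy
\begin{equation}\label{eq:normal}
 (a-b)^2+2\mu ab=1,\qquad|t-s|<1.
\end{equation}
For large $R$ put $x:=c_1(Ra)$ and $y:=c_2(Rb)$, so that $d(x,y)/R\to1$, and define
$$Au:=c_1\Big(-Rs-R(t-s)\frac{d(x,u)}{d(x,y)}\Big),\qquad u\in X.$$
Then $Ax=c_1(-Rs)$, $Ay=c_1(-Rt)$, and $A$ is nonexpansive once $R$ is large. Let $T:=(1-\lambda)\Id\oplus\lambda A$ and
$$a':=(1-\lambda)a-\lambda s,\qquad b':=(1-\lambda)b-\lambda t.$$
We have $Tx=c_1(Ra')$. Since $d(Ay,c_2(-Rt))$ is bounded in $R$, so is $d(Ty,c_2(Rb'))$, by convexity of the metric. Letting $R\to\infty$ in \eqref{eq:srg} and using \eqref{eq:blowdown}, we find that $\mathcal G_\lambda(X)$ contains the numbers $z$ with
\begin{equation}\label{eq:model}
 |z|^2=(a'-b')^2+2\mu a'_+b'_+,\qquad\re z=(a-b)(a'-b')+\mu(ab'_++a'_+b).
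\end{equation}
By Theorem \ref{th:constant} it suffices to obtain in this way every $z=re^{i\theta}$ with $0<r<(1-\lambda)\cos\theta+\lambda$, because these points are dense in $L_\lambda$. Note that $m:=a-b$ takes every value in $[-1,1]$ subject to \eqref{eq:normal}, and that $a,b$ are continuous functions of $m$.

Assume first that $r>(1-\lambda)\cos\theta-\lambda$. Choose $m=\cos\theta$ and $t-s=(r-(1-\lambda)m)/\lambda\in(-1,1)$, with $s,t$ so large that $a',b'\leqslant0$. Then $a'-b'=r$, and \eqref{eq:model} gives $|z|=r$ and $\re z=r\cos\theta$.

In the remaining case $r<(1-\lambda)\cos\theta$. In terms of $w:=z/(1-\lambda)$ it is then enough to attain, for each $\rho\in(0,1)$, all $w$ with $|w|=\rho$ and $\rho^2\leqslant\re w\leqslant\rho$. Take $m\geqslant0$ and $s=t=(1-\lambda)\sigma/\lambda$ with $\sigma\geqslant0$. Then \eqref{eq:model} becomes
$$|w|^2=m^2+2\mu(a-\sigma)_+(b-\sigma)_+,\qquad\re w=m^2+\mu\big(a(b-\sigma)_++b(a-\sigma)_+\big).$$
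For $m\in[0,\rho]$ the modulus $|w|$ decreases strictly from $1$ to $m$ as $\sigma$ runs through $[0,b]$. So there is a unique $\sigma(m)\in[0,b]$ with $|w|=\rho$. It is continuous in $m$ and equals $b$ when $m=\rho$. Let $m$ increase from $0$ to $\rho$ with $\sigma=\sigma(m)$, then keep $m=\rho$ and let $\sigma$ increase from $b$ to $a$. Along this path $|w|=\rho$. At its start $a=b$ and $2\mu a^2=1$, whence $\re w=2\mu a(a-\sigma)=\rho$. At its end $\re w=\rho^2$. The intermediate value theorem finishes the proof.
\end{proof}

\begin{corollary}\label{c:optimal}
Let $X$ be complete with the geodesic extension property, and not a Hilbert space. Then all geodesically $\lambda$-averaged operators on $X$ are $\alpha$-firmly nonexpansive if and only if $\alpha\geqslant\frac1{2-\lambda}$.
\end{corollary}
\begin{proof}
The discs $D_\alpha$ increase with $\alpha$, so sufficiency is Theorem \ref{th:constant}. Conversely, Theorem \ref{th:limacon} gives $L_\lambda\subseteq D_\alpha$. For $r\in(\lambda,1)$ take $z\in L_\lambda$ with $|z|=r$ and $(1-\lambda)\re z=r^2-\lambda r$. Then $(1-\lambda)(1-\re z)=(1-r)(1+r-\lambda)$, so $z\in D_\alpha$ means $2(1-\alpha)(1+r-\lambda)\leqslant(1-\lambda)(1+r)$. Letting $r\uparrow1$ gives $1-\alpha\leqslant\frac{1-\lambda}{2-\lambda}$.
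\end{proof}

\begin{remark}
The loss is invisible at fixed points. If $y\in\Fix T$, then \eqref{eq:quadratic} gives \eqref{eq:afne} with $\alpha=\lambda$ in every $\CAT(0)$ space. Note also that $\frac1{2-\lambda}$ is the constant that the Hilbert space composition rule \cite[Proposition 4.44]{BC} assigns to a $\lambda$-averaged operator followed by a firmly nonexpansive one. In this sense curvature costs exactly one firmly nonexpansive factor.
\end{remark}

\section{Averagedness of $\alpha$-firmly nonexpansive operators}\label{s:converse}
\subsection{Some preliminary results}
In this subsection $X$ is complete.

\begin{lemma}\label{l:extension}
If every constant operator has the form $(1-\lambda)\Id\oplus\lambda A$ for some $\lambda\in(0,1)$ and some $A:X\to X$, then $X$ has the geodesic extension property.
\end{lemma}
\begin{proof}
If $p=(1-\lambda)x\oplus\lambda Ax$ and $x\neq p$, then $[x,Ax]$ prolongs $[x,p]$ beyond $p$.
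\end{proof}

\begin{lemma}\label{l:line}
Let $c$ be a line and $\zeta\in\partial X$. If $\kappa(c(s),c(t),\zeta)=0$ for all $s<t$, then
$$\angle(c(+\infty),\zeta)+\angle(\zeta,c(-\infty))=\pi.$$
\end{lemma}
\begin{proof}
By assumption $\angle_{c(s)}(c(+\infty),\zeta)+\angle_{c(t)}(c(-\infty),\zeta)=\pi$ whenever $s<t$. So the first summand does not depend on $s$ and the second does not depend on $t$. By (F4) they equal $\angle(c(+\infty),\zeta)$ and $\angle(c(-\infty),\zeta)$.
\end{proof}

The next lemma shows that a positive defect drives prolongations apart, no matter how they are chosen.

\begin{lemma}\label{l:diverge}
Let $p\neq q$, $\xi\in\partial X$ and $\kappa:=\kappa(p,q,\xi)$. Let $x\neq p$ lie on $c_{p,\xi}$ and $y\neq q$ on $c_{q,\xi}$. If $p=(1-\lambda)x\oplus\lambda u$ and $q=(1-\lambda)y\oplus\lambda v$ with $\lambda\in(0,1)$, then
$$d(u,v)\geqslant\frac{1-\lambda}{\lambda}\,d(x,p)\sin\big(\min\{\kappa,\tfrac\pi2\}\big).$$
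\end{lemma}
\begin{proof}
We have $d(p,u)=\frac{1-\lambda}\lambda d(x,p)$, so we may assume $v\neq p$. Since $\angle_p(x,u)=\angle_q(y,v)=\pi$, the triangle inequality for angles gives
$$\angle_p(q,u)\geqslant\pi-\angle_p(q,\xi),\qquad\angle_q(p,v)\geqslant\pi-\angle_q(p,\xi).$$
In the triangle with vertices $p,q,v$ we get $\angle_p(q,v)\leqslant\pi-\angle_q(p,v)\leqslant\angle_q(p,\xi)$. Hence
$$\angle_p(u,v)\geqslant\angle_p(q,u)-\angle_p(q,v)\geqslant\kappa.$$
The inequality in (F1) now yields $d(u,v)\geqslant d(p,u)\sin(\min\{\kappa,\pi/2\})$.
\end{proof}

\subsection{The case $\alpha>1/2$}
\begin{thm}\label{th:above}
Let $(X,d)$ be a complete $\CAT(0)$ space which is not a Hilbert space, and let $\alpha\in(1/2,1)$. Then there is an $\alpha$-firmly nonexpansive operator on $X$ that cannot be written as $(1-\lambda)\Id\oplus\lambda A$ for any $\lambda\in(0,1)$ and any Lipschitz operator $A$.
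\end{thm}
\begin{proof}
Put $k:=2\alpha-1$. The disc $\{|z|\leqslant k\}$ lies in $D_\alpha$, so every $k$-Lipschitz operator is $\alpha$-firmly nonexpansive. If $X$ lacks the geodesic extension property, a constant operator will do by Lemma \ref{l:extension}.

Otherwise Lemma \ref{l:poles} provides two lines with a common end $\eta$ and different other ends $\xi,\xi'$. Then $\angle(\xi',\xi)+\angle(\xi,\eta)>\pi$. By Lemma \ref{l:line} the line with ends $\eta,\xi'$ contains points $p\neq q$ with $\kappa(p,q,\xi)>0$. Let $\ell:=d(p,q)$ and $N:=\ell+\ell/k$. Define $Tz$ to be the point of $[p,q]$ at distance
$$\min\big\{\ell,\;k\operatorname{dist}\big(d(z,p),2N\mathbb Z\big)\big\}$$
from $p$. This operator is $k$-Lipschitz. For $n\geqslant1$ let $x_n:=c_{p,\xi}(2nN)$ and $y_n:=c_{q,\xi}((2n+1)N)$. Then $Tx_n=p$, and $Ty_n=q$ because $|d(y_n,p)-(2n+1)N|\leqslant\ell$. By (F2) we have $d(x_n,y_n)\leqslant\ell+N$. But if $T=(1-\lambda)\Id\oplus\lambda A$, then $d(Ax_n,Ay_n)\to\infty$ by Lemma \ref{l:diverge}.
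\end{proof}

\subsection{The case $\alpha=1/2$}
We need a rigidity statement for triangles with one vertex at infinity, and a construction of reflections in trees.

\begin{proposition}\label{p:rigid}
Let $X$ be complete with the geodesic extension property. Suppose there is $\omega_0\in(0,\pi/2)$ such that for all $p\neq q$ and $\xi\in\partial X$
\begin{equation}\label{eq:obtuse}
 \angle_q(p,\xi)>\pi-\omega_0\quad\Longrightarrow\quad\kappa(p,q,\xi)=0.
\end{equation}
Then $X$ is a Hilbert space or an $\R$-tree.
\end{proposition}
\begin{proof}
{\em Step 1. If $\eta,\eta'$ are the ends of a line and $\angle(\eta,\zeta)<\omega_0$, then}
\begin{equation}\label{eq:between}
 \angle(\eta,\zeta)+\angle(\zeta,\eta')=\pi.
\end{equation}
Let $c$ be the line, with $c(+\infty)=\eta$. For $s<t$ we have
$$\angle_{c(t)}(c(s),\zeta)\geqslant\pi-\angle_{c(t)}(\eta,\zeta)>\pi-\omega_0.$$
So \eqref{eq:obtuse} and Lemma \ref{l:line} apply.

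{\em Step 2. Two geodesics $g,g':[0,\pi]\to(\partial X,\angle)$ that agree near $0$ are equal.}
Otherwise let $[0,t]$, with $0<t<\pi$, be the largest initial interval on which they agree. Choose $0<\delta<\min\{t,\pi-t,\omega_0/2\}$, put $\eta:=g(t-\delta)$, and let $\eta'$ be the other end of some line with end $\eta$. For $s\in[0,\delta]$, equation \eqref{eq:between} gives $\angle(g(t+s),\eta')=\pi-\delta-s$. In particular $\angle(g(t),\eta')=\pi-\delta<\pi$, and
$$\angle(g(t),g(t+s))+\angle(g(t+s),\eta')=\angle(g(t),\eta').$$
By (F5), $g(t+s)$ is the point at distance $s$ from $g(t)$ on the unique geodesic from $g(t)$ to $\eta'$. The same holds for $g'(t+s)$. This contradicts the maximality of $t$.

{\em Step 3. If $0<\angle(\eta,\zeta)<\pi$, then $\eta$ is a pole.}
Moving $\zeta$ towards $\eta$ along a geodesic, we may assume $0<\angle(\eta,\zeta)<\omega_0$. Let $\eta'$ be the other end of any line with end $\eta$. By \eqref{eq:between} and (F5), the geodesic from $\eta$ to $\zeta$ followed by the one from $\zeta$ to $\eta'$ is a geodesic of length $\pi$. By Step 2 it does not depend on the line, and neither does its endpoint $\eta'$.

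{\em Step 4. If $0<\angle(\eta,\zeta)<\pi$ for some $\eta,\zeta\in\partial X$, then $X$ is a Hilbert space.}
By Step 3 the point $\eta$ is a pole. Let $\eta'$ be the opposite end. By (F6) every $\xi\notin\{\eta,\eta'\}$ has distance in $(0,\pi)$ from both $\eta$ and $\eta'$, and $\zeta$ is such a point. By Step 3 all points of $\partial X$ are poles, and Lemma \ref{l:poles} applies.

{\em Step 5. If distinct points of $\partial X$ always have distance $\pi$, then $X$ is an $\R$-tree.}
We claim that no angle $\angle_q(x,y)$ lies in $(\pi-\omega_0,\pi)$. Suppose one does, and prolong $[q,x]$ and $[q,y]$ to rays $c_{q,\eta}$ and $c_{q,\xi}$. By \eqref{eq:obtuse} we have $\kappa(c_{q,\eta}(t),q,\xi)=0$ for all $t>0$. By (F3) the comparison angle at $q$ between $c_{q,\eta}(t)$ and $c_{q,\xi}(t)$ then equals $\angle_q(x,y)$. So $\angle(\eta,\xi)=\angle_q(x,y)\in(0,\pi)$ by (F4), contrary to the assumption.

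Now let $q$ be an interior point of a segment $[x,y]$. Along a path from $x$ to $y$ that avoids $q$, the function $\angle_q(x,\cdot)$ would pass continuously from $0$ to $\pi$. The claim forbids this. Hence every path from $x$ to $y$ contains $[x,y]$.
\end{proof}

\begin{proposition}\label{p:tree}
Let $X$ be a complete $\R$-tree with the geodesic extension property. Then every firmly nonexpansive operator $T:X\to X$ has a nonexpansive reflection.
\end{proposition}
\begin{proof}
We first show that for all $x,p\in X$
\begin{equation}\label{eq:inward}
 p\in[x,Tp]\quad\Longrightarrow\quad Tx\in[x,Tp].
\end{equation}
Let $m$ be the median of $x,Tx,Tp$ and $h:=d(m,Tx)$. The path $T([x,p])$ contains $[Tx,Tp]$, so $m=Ty$ for some $y\in[x,p]$. Both $y$ and $m$ lie on $[x,Tp]$, and $d(m,Tp)\leqslant d(y,p)\leqslant d(y,Tp)$. Hence $y\in[x,m]$. With $a:=d(x,m)$ and $b:=d(y,m)\leqslant a$ we obtain
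$$h^2=d(Tx,Ty)^2\leqslant\Delta_T(x,y)=\tfrac12\big(a^2+(b+h)^2-(a+h)^2-b^2\big)=h(b-a)\leqslant0.$$
This proves \eqref{eq:inward}. Next we choose rays $r_x$ that start at $x$ and pass through $Tx$.

Suppose $T$ has a fixed point $p$. By \eqref{eq:inward} we have $Tx\in[x,p]$ for all $x$. For each component $U$ of $X\setminus\{p\}$ choose a ray from $p$ that misses $U$, which is possible by the geodesic extension property. For $x\in U$ let $r_x$ be $[x,p]$ followed by this ray. Let $r_p$ be any ray from $p$ (we may assume $X\neq\{p\}$). Put $S_x:=[x,p]$.

Suppose instead that $\Fix T=\emptyset$. Fix $o\in X$ and let $B_n$ be the closed ball of radius $n$ about $o$. A nonexpansive self-map of a bounded complete $\CAT(0)$ space has a fixed point (Kirk \cite{Kirk}), so there is $p_n\in B_n$ with $p_n=P_{B_n}Tp_n$. Since $Tp_n\neq p_n$, we have $Tp_n\notin B_n$ and $d(o,p_n)=n$. For every $x\in B_n$ we have $p_n\in[x,Tp_n]$, and so $Tx\in[x,Tp_n]$ by \eqref{eq:inward}. In particular $Tp_n\in[p_n,Tp_{n+1}]$. The segments $[o,Tp_n]$ and $[p_n,Tp_{n+1}]$ therefore overlap in the nondegenerate segment $[p_n,Tp_n]$, and their union is $[o,Tp_{n+1}]$. It follows that $p_n\in[o,p_{n+1}]$, so all $p_n$ lie on one ray $c_{o,\xi}$. Let $r_x:=c_{x,\xi}$ and let $S_x$ be its image. Asymptotic rays in an $\R$-tree eventually merge, so for large $n$
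$$Tx\in B_n\cap[x,Tp_n]=[x,p_n]\subseteq S_x.$$

In both cases define $Ax:=r_x(2d(x,Tx))$. Then $T=\frac12\Id\oplus\frac12A$. If $y\in S_x$, then either $r_y$ is a subray of $r_x$ or $y=Ty=Ay$. So the six points $x,y,Tx,Ty,Ax,Ay$ lie on $r_x$. Identifying this ray with $[0,\infty)$ we have $Ax=2Tx-x$ and $Ay=2Ty-y$, whence
$$d(Ax,Ay)^2=d(x,y)^2+4\big(d(Tx,Ty)^2-\Delta_T(x,y)\big)\leqslant d(x,y)^2.$$
For arbitrary $x,y$ the sets $S_x$ and $S_y$ have a common point, and the median $m$ of this point and $x,y$ lies in $S_x\cap S_y\cap[x,y]$. Therefore $d(Ax,Ay)\leqslant d(x,m)+d(m,y)=d(x,y)$.
\end{proof}

\begin{thm}[Hilbert spaces and trees]\label{th:half}
For a complete $\CAT(0)$ space $(X,d)$ the following are equivalent.
\begin{enumerate}[(i)]
\item Every firmly nonexpansive operator on $X$ is geodesically $\frac12$-averaged.
\item There are $\lambda\in(0,1)$ and $M\geqslant1$ such that every proximal operator on $X$ has the form $(1-\lambda)\Id\oplus\lambda A$ with an $M$-Lipschitz operator $A$.
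\item $X$ is a Hilbert space or an $\R$-tree with the geodesic extension property.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (i) implies (ii). That (iii) implies (i) is classical for Hilbert spaces and is Proposition \ref{p:tree} for trees. Assume (ii). By Lemma \ref{l:extension} the space has the geodesic extension property. By Proposition \ref{p:rigid} it suffices to verify \eqref{eq:obtuse} for
$$\omega_0:=\arctan\frac{1-\lambda}{\lambda M}.$$
Let $\omega:=\pi-\angle_q(p,\xi)<\omega_0$ and $\theta:=\angle_p(q,\xi)$. Then $\kappa:=\kappa(p,q,\xi)=\omega-\theta$ lies in $[0,\omega]$. For $K>0$ define
$$f(z):=\begin{cases}Kd(p,z)&\text{if }z\in[p,q],\\+\infty&\text{otherwise,}\end{cases}\qquad x:=c_{p,\xi}\Big(\frac K{\cos\theta}\Big),\qquad y:=c_{q,\xi}\Big(\frac K{\cos\omega}\Big).$$
The function $f$ is proper, convex and lower semicontinuous. By (F1) the derivative of $f+\frac12d(x,\cdot)^2$ at $p$ in the direction of $q$ is $K-d(x,p)\cos\theta=0$. Likewise the derivative of $f+\frac12d(y,\cdot)^2$ at $q$ in the direction of $p$ is $-K+d(y,q)\cos\omega=0$. By convexity $J_fx=p$ and $J_fy=q$. Write $J_f=(1-\lambda)\Id\oplus\lambda A$ as in (ii). Lemma \ref{l:diverge} and (F2) give
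$$\frac{1-\lambda}\lambda\,\frac{K\sin\kappa}{\cos\theta}\leqslant d(Ax,Ay)\leqslant Md(x,y)\leqslant M\Big(d(p,q)+\frac K{\cos\omega}-\frac K{\cos\theta}\Big).$$
Multiplying by $\cos\theta/(MK)$ and letting $K\to\infty$ we obtain
$$\tan\omega_0\sin\kappa\leqslant\frac{\cos(\omega-\kappa)}{\cos\omega}-1=\cos\kappa-1+\tan\omega\sin\kappa\leqslant\tan\omega\sin\kappa.$$
Since $\omega<\omega_0$, this forces $\kappa=0$.
\end{proof}

\begin{corollary}\label{c:coincide}
Let $X$ be complete and $\alpha\in[1/2,1)$. The $\alpha$-firmly nonexpansive operators on $X$ coincide with the geodesically $\alpha$-averaged ones if and only if $X$ is a Hilbert space.
\end{corollary}
\begin{proof}
In a Hilbert space the classes coincide. Conversely suppose that they do. For $\alpha>1/2$ apply Theorem \ref{th:above}. For $\alpha=1/2$ the space has the geodesic extension property by Lemma \ref{l:extension}, and Corollary \ref{c:optimal} applies because $1/2<2/3$.
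\end{proof}

On a Hadamard manifold reflections exist and are unique, so Theorem \ref{th:half} has the following special case.

\begin{corollary}\label{c:manifold}
On every nonflat Hadamard manifold, and for every $M\geqslant1$, there is a proper convex lower semicontinuous $f$ whose reflection $x\mapsto\exp_{J_fx}(-\exp_{J_fx}^{-1}x)$ is not $M$-Lipschitz.
\end{corollary}

\textbf{Historical remarks:} Reflections in curved spaces have mostly been studied for metric projections. As recalled in \cite{FN}, an example of Goebel and Reich \cite[Example 22.1]{GR} shows that they can be expansive in the complex Hilbert ball. Fern\'andez-Le\'on and Nicolae \cite{FN} obtained nonexpansive reflections in the model spaces and in two model spaces glued at a point, and gave a counterexample for gluing along a line. Their Proposition 4.1 covers pairs of points that satisfy Bruck's firm nonexpansiveness condition in a model space, under side conditions on lengths and angles. Proximal operators satisfy Bruck's condition \cite{Bacak}, so Corollary \ref{c:manifold} shows that in hyperbolic space these side conditions cannot be dropped. Bergmann, Persch and Steidl \cite{BPS} met expansive reflections as the obstacle to the Douglas--Rachford method on Hadamard manifolds, and avoided it by working with special functions. Theorem \ref{th:half} lists all complete $\CAT(0)$ spaces in which this obstacle is absent. Unlike Theorem \ref{th:above}, it requires $\lambda$ and $M$ to be independent of the operator. We do not know whether this uniformity can be removed.

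\subsection{The case $\alpha<1/2$}
Below $1/2$ the classification in Theorem \ref{th:half} does not persist, because an $\alpha$-firmly nonexpansive operator may be unable to move any point.

\begin{proposition}\label{p:below}
Let $T:X\to X$ be $\alpha$-firmly nonexpansive with $\alpha<1/2$, and let $Tx\neq x$. Then any two prolongations of $[Tx,x]$ beyond $x$ make angle zero at $x$.
\end{proposition}
\begin{proof}
Let $y,z$ be the points at a small distance $\delta>0$ from $x$ on the two prolongations. Put $\ell:=d(x,Tx)$, $t:=\delta/(\ell+\delta)$, $y_t:=(1-t)y\oplus tTy$ and $z_t:=(1-t)z\oplus tTz$. Since $x=(1-t)y\oplus tTx$, convexity of the metric gives $d(y_t,x)\leqslant td(Ty,Tx)\leqslant t\delta$. Likewise $d(z_t,x)\leqslant t\delta$. As in the shortening lemmas of optimal transport \cite[Chapter 8]{Villani}, we use
$$d(y,u)^2\leqslant\frac{d(y,y_t)^2}t+\frac{d(y_t,u)^2}{1-t},\qquad\forall u\in X,$$
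with equality for $u=Ty$. It follows that
$$(1-t)\big(d(y,Tz)^2-d(y,Ty)^2\big)\leqslant d(y_t,Tz)^2-d(y_t,Ty)^2.$$
Adding the same inequality with $y$ and $z$ exchanged, and using \eqref{eq:afne}, we get
$$(1-t)\frac{1-2\alpha}{2(1-\alpha)}d(y,z)^2\leqslant(1-t)\Delta_T(y,z)\leqslant\ql{y_tz_t}{TyTz}\leqslant2t\delta\,d(y,z).$$
As $t/(1-t)=\delta/\ell$, this shows $d(y,z)=O(\delta^2)$ for $\delta\downarrow0$. Hence the angle is zero.
\end{proof}

\begin{corollary}
Let $X$ be a finite product of simplicial trees with unit edges in which all vertices have degree at least three. For $\alpha<1/2$ the only $\alpha$-firmly nonexpansive operator on $X$ is the identity.
\end{corollary}
\begin{proof}
A segment ending at a vertex of $X$ is nonconstant in some factor, and can be continued there along two different edges. This gives two prolongations at a positive angle. By Proposition \ref{p:below} all vertices lie in $\Fix T$. This set is convex \cite{Ber}, so it is all of $X$.
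\end{proof}

With two or more factors such a space is neither a Hilbert space nor an $\R$-tree, yet for $\alpha<1/2$ all its $\alpha$-firmly nonexpansive operators are geodesically $\alpha$-averaged.

\begin{thebibliography}{99}
\bibitem{ALN} D. Ariza-Ruiz, G. L\'opez-Acedo and A. Nicolae, The asymptotic behavior of the composition of firmly nonexpansive mappings, {\em J. Optim. Theory Appl.} 167 (2015), 409--429.
\bibitem{Bacak} M. Ba\v c\'ak, {\em Convex Analysis and Optimization in Hadamard Spaces}, De Gruyter, 2014.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{Ber} A. B\"erd\"ellima, On a notion of averaged operators in $\CAT(0)$ spaces, arXiv:2010.05726.
\bibitem{BLL} A. B\"erd\"ellima, F. Lauster and D. R. Luke, $\alpha$-firmly nonexpansive operators on metric spaces, arXiv:2104.11302.
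\bibitem{BN} I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, {\em Geom. Dedicata} 133 (2008), 195--218.
\bibitem{BPS} R. Bergmann, J. Persch and G. Steidl, A parallel Douglas--Rachford algorithm for minimizing ROF-like functionals on images with values in symmetric Hadamard manifolds, {\em SIAM J. Imaging Sci.} 9 (2016), 901--937; arXiv:1512.02814.
\bibitem{BH} M. R. Bridson and A. Haefliger, {\em Metric Spaces of Non-Positive Curvature}, Springer, 1999.
\bibitem{FN} A. Fern\'andez-Le\'on and A. Nicolae, Averaged alternating reflections in geodesic spaces, {\em J. Math. Anal. Appl.} 402 (2013), 558--566; arXiv:1211.4958.
\bibitem{GR} K. Goebel and S. Reich, {\em Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings}, Marcel Dekker, 1984.
\bibitem{Kirk} W. A. Kirk, Geodesic geometry and fixed point theory, in {\em Seminar of Mathematical Analysis (Malaga/Seville, 2002/2003)}, Univ. Sevilla, 2003, 195--225.
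\bibitem{Nicolae} A. Nicolae, Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces, {\em Nonlinear Anal.} 87 (2013), 102--115; arXiv:1210.2105.
\bibitem{Reich} S. Reich, Averaged mappings in the Hilbert ball, {\em J. Math. Anal. Appl.} 109 (1985), 199--206.
\bibitem{RHY} E. K. Ryu, R. Hannah and W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, {\em Math. Program.} 194 (2022), 569--619; arXiv:1902.09788.
\bibitem{Sturm} K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, {\em Contemp. Math.} 338 (2003), 357--390.
\bibitem{Villani} C. Villani, {\em Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\end{document}
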